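# The Order of Imputation in Sequential Importance Sampling for Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ lifetimes are interval censored and that their distribution has a mixture of Dirichlet processes prior with fixed precision. The posterior can be approximated by drawing the mixing parameter, imputing the lifetimes one at a time, and weighting independent replicates. We ask in what order the lifetimes should be imputed. The customary order, smaller intervals first, needs exponentially many replicates when positive fractions of the data are left and right censored with overlap, provided the posterior puts mass on the overlap and on both sides of it. For inspection times on a fixed grid with positive, identifiable cell probabilities, the best order that can be set in advance needs $n^{\gamma^*+o(1)}$ replicates, where $\gamma^*$ is the value of an explicit quadratic program. In the same setting, a greedy order that responds to the imputed values attains any given accuracy with a number of replicates that does not grow with $n$.

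## 1 Introduction

Let $X_1,\dots,X_n$ be iid lifetimes with distribution $F$, and suppose we learn only that $X_i$ belongs to an interval $A_i$. Under a mixture of Dirichlet processes prior (Ferguson 1973, Antoniak 1974), the posterior can be approximated by the sequential importance sampling (SIS) method of Kong, Liu, and Wong (1994). Each lifetime is drawn from its predictive distribution, restricted to its interval, and the completed sample is weighted by the product of the predictive probabilities of the intervals.

Doss and Huffer (2003) develop this algorithm for censored data. When any two of the sets are nested or disjoint, they show that taking the smaller sets first makes the weight a function of the mixing parameter alone. This leads to an exact sampler for right-censored data. For general intervals their programs sort the sets by prior probability, in line with the advice of Kong, Liu, and Wong to leave the least informative cases to the end. They remark that the order matters a great deal, but do not study it.

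Several other papers bear on this point. Fong and Lehmann (2022) report a numerical example in which a random order gives a far larger effective sample size than taking the uncensored cases first. Diaconis and Kolesnik (2021) analyze a fixed, a random and a greedy order for sampling Fibonacci matchings, and find that all three have exponential cost, with different constants. Bezáková, Sinclair, Štefankovič, and Vigoda (2012) give exponential lower bounds for SIS on contingency tables. We measure cost as Chatterjee and Diaconis (2018) do, through the typical size of the weight under the target distribution. We know of no earlier work that finds the best order for a missing data problem in which the weights cannot be made constant.

In this paper we ask how much can be gained or lost through the order alone once the nesting property fails. There are three answers.

1. If left-censored and right-censored sets overlap substantially, in a sense that includes a mild condition on the posterior, every order that puts subsets before supersets needs at least $e^{cn}$ replicates (Theorem 1). No grid is assumed.
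2. On a fixed grid with positive, identifiable cell probabilities, the best of the $n!$ fixed orders needs $n^{\gamma^*+o(1)}$ replicates. We construct an order that attains this. The exponent is positive unless every cell of the grid is itself an observed interval (Theorem 2).
3. On such a grid, a bounded number of replicates is enough if we always take next the interval holding the fewest imputed values relative to its Turnbull estimate (Theorem 3).

The third result changes neither the imputation step nor the formula for the weight.

Section 2 describes the algorithm and gives the results that need no grid. Section 3 treats data on a grid. In Section 4 we solve the quadratic program for current status data, and Section 5 compares the orderings.

## 2 The Orderings

The prior is $\theta\sim\nu$ and $F\mid\theta\sim\mathcal D_{\alpha_\theta}$, where $\alpha_\theta=MH_\theta$ and each $H_\theta$ has a positive density on $(0,\infty)$. It does not change with $n$. Each observed set has the form $(a,b]$ or $(a,\infty)$ with $0\le a<b$. We write $L(F)=\prod_iF(A_i)$ for the likelihood, $\bar L$ for its prior mean, and $\hat L$ for its supremum. For a finite measure $\lambda$, we let $\lambda_A=\lambda(\cdot\cap A)/\lambda(A)$. Except in Section 2.2, limits are taken along a deterministic sequence of data sets. The letters $c$ and $C$ stand for positive constants that may change from line to line.

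An *ordering rule* selects, at each step, one of the observations still waiting, using the data and the values already imputed. It is *fixed* if it uses only the data. From now on, $A_i$ and $X_i$ refer to the observation selected at step $i$. Put
$$N_i=\sum_{l\le i}\delta_{X_l},\qquad U_i=\alpha_\theta+N_i .$$
One replicate consists of drawing $\theta\sim\nu$ and then, for $i=1,\dots,n$, drawing $X_i$ and recording $v_i$ according to
$$X_i\sim (U_{i-1})_{A_i},\qquad v_i=\frac{U_{i-1}(A_i)}{M+i-1}. \tag{2.1}$$
For a fixed rule this is the algorithm `sis1` of Doss and Huffer. Estimates are averages over $J$ independent replicates, with weights $w_j$ that sum to one and are proportional to $\prod_i v_i$.

Let $Q$ be the law of a replicate and $P$ the posterior law. For every ordering rule,
$$W:=\frac{dP}{dQ}=\frac{\prod_i v_i}{\bar L}. \tag{2.2}$$
Indeed, iid variables remain iid when each one to be revealed is selected on the basis of those already seen. So under the prior, given $\theta$, the revealed values form a Pólya sequence (Blackwell and MacQueen 1973). Restricting each draw to its set gives (2.2). Similarly, under $P$, given $\theta$, $F$ and the earlier steps, $X_i$ has law $F_{A_i}$.

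We say that $J=J_n$ replicates *suffice* if $W/J\to0$ in $P$-probability, and that they *fail* if $W/J\to\infty$ in $P$-probability. These terms are justified by the following form of Theorems 1.1 and 1.2 of Chatterjee and Diaconis (2018).

**Lemma 1** *If $J$ replicates suffice, then $J^{-1}\sum_jW^{(j)}\to1$ in probability, and for any functions $f_n$ with $|f_n|\le1$ the error of the SIS estimate of $E_Pf_n$ tends to $0$ in probability. If they fail, then $J^{-1}\sum_jW^{(j)}\to0$ in probability. In that case there are also events of posterior probability tending to $1$ which, with probability tending to $1$, contain no replicate.*

*Proof.* Truncating $W$ at $\epsilon J$ gives
$$E\Big|J^{-1}\sum_jW^{(j)}f_n^{(j)}-E_Pf_n\Big|\le\sqrt\epsilon+2P(W>\epsilon J). \tag{2.3}$$
Applying this to $f_n$ and to $1$ proves the first assertion. For the rest, choose $K\to\infty$ so that $P(W>KJ)\to1$. The chance that some replicate has $W>KJ$ is at most $1/K$, and $E_Q[W;\,W\le KJ]=P(W\le KJ)\to0$. ∎

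Thus failure means, in particular, that the usual unbiased estimate of the marginal likelihood is too small by an unbounded factor. Since $1+\operatorname{Var}_QW=E_PW$, our lower bounds also apply to the variance of the weights.

### 2.1 Smaller Sets First

Call a rule *sorted* if it never selects a set while a proper subset of that set is waiting. Ordering by increasing prior probability is a sorted rule, and so is the natural extension of the nesting order to arbitrary intervals.

**Theorem 1** *Fix $0<s_0\le s_1<s_2\le s_3<\infty$ and $\delta>0$. Suppose that*

*(i) at least $\delta n$ of the sets are of the form $(0,b]$ with $b\in[s_2,s_3]$;*

*(ii) at least $\delta n$ are of the form $(a,\infty)$ with $a\in[s_0,s_1]$;*

*(iii) with posterior probability tending to $1$, $F$ gives mass at least $\delta$ to each of $(0,s_0]$, $(s_1,s_2]$ and $(s_3,\infty)$.*

*Then there is a $c>0$, depending only on $\delta$, such that $J\le e^{cn}$ replicates fail for every sorted rule, fixed or not.*

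Condition (iii) holds for some $\delta$ whenever the posterior is consistent at the four points and the true distribution charges the three intervals.

*Proof.* Denote the three intervals in (iii) by $D,D',D''$, and the collections of observations in (i) and (ii) by $\mathcal L$ and $\mathcal R$. Call a step *left* if it selects a member of $\mathcal L$ while at least $\delta n/2$ members of $\mathcal R$ are waiting. Define *right* steps symmetrically. Consider the first time at which $\lceil\delta n/2\rceil$ members of one collection have been selected. This shows that there are at least $\delta n/2$ left steps or at least $\delta n/2$ right steps.

Let
$$T=\frac1{M+n}\sum_{i\text{ left}}\big\{U_{i-1}(D')\,I(X_i\in D)-U_{i-1}(D)\,I(X_i\in D')\big\},$$
and define $T'$ in the same way from the right steps, with $D''$ in place of $D$. At a left step $D\cup D'\subset A_i$, so under $Q$ the terms of $T$ are martingale differences bounded by $1$. The same is true of $T'$. By Azuma's inequality the event $\mathcal E=\{\min(T,T')\le-\delta^4n/10\}$ satisfies
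$$Q(\mathcal E)\le2\exp(-\delta^8n/200). \tag{2.4}$$

We now work under $P$, on the event in (iii). Given $\theta$ and all the lifetimes, $F(D)$ has a beta law with mean $U_n(D)/(M+n)$ and variance at most $1/n$. Hence $U_n(D)=nF(D)+O_P(\sqrt n)$. By the maximal inequality for martingales, uniformly in $i$,
$$\frac{U_{i-1}(D)}{F(D)}=n-\sum_{l\ge i}\frac{F_D(A_l)}{F(A_l)}+O_P(\sqrt n), \tag{2.5}$$
and likewise for $D'$ and $D''$.

Suppose step $i$ is left. No $A_l$ with $l\ge i$ is a proper subset of $A_i$, so each has right endpoint at least $s_2$. If such a set meets $D$, it therefore contains $D'$. Thus $F_{D'}(A_l)-F_D(A_l)\ge0$ for all $l\ge i$, and this difference equals $1$ for members of $\mathcal R$. By (2.5), with probability tending to $1$,
$$\frac{U_{i-1}(D)}{F(D)}-\frac{U_{i-1}(D')}{F(D')}\ge\frac{\delta n}3\qquad\text{at every left step.}$$
The conditional mean of the $i$th term of $T$, given $\theta$, $F$ and the past, is then
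$$\frac{F(D)F(D')}{(M+n)F(A_i)}\left\{\frac{U_{i-1}(D')}{F(D')}-\frac{U_{i-1}(D)}{F(D)}\right\}\le-\frac{\delta^3}4$$
for large $n$. The same bound holds at right steps by symmetry. Each of $T$ and $T'$ is within $O_P(\sqrt n)$ of the sum of its conditional means, and one of these sums is at most $-\delta^4n/8$. Hence $P(\mathcal E)\to1$.

Finally, $P(\mathcal E,\,W\le e^{2cn})\le e^{2cn}Q(\mathcal E)$. By (2.4) this tends to $0$ if $c<\delta^8/400$. ∎

For current status data the failure is visible in the estimated survival curve, which comes out flat.

**Proposition 1** *Suppose each set has the form $(0,b]$ or $(a,\infty)$. Let $s<t$, and suppose that at least $\delta n$ of the sets lie in $(0,s]$ and at least $\delta n$ lie in $(t,\infty)$. Let $\hat\mu=\sum_jw_jU_n^{(j)}((s,t])/(M+n)$ be the SIS estimate of the posterior mean of $F((s,t])$. For every sorted rule and all $n$ and $J$,*
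$$E\hat\mu\le\frac{2e^{1/\delta}\log(2^MJ)}{M+n}.$$

*Proof.* A set that meets $(s,t]$ properly contains at least $\delta n$ observed sets. It therefore holds at least $\delta n$ imputed values when it is selected. So $g_i=M+N_i((s,t])$ increases by one at step $i$ with conditional probability at most $g_{i-1}/(\delta n)$.

Write $(g)_k=g(g+1)\cdots(g+k-1)$. Since $(g+1)_k-(g)_k=k(g)_k/g$, we get
$$E(g_n)_k\le(M)_k\{1+k/(\delta n)\}^n\le(M)_ke^{k/\delta}.$$
With $z=e^{-1/\delta}/2$, the binomial series gives $Ee^{zg_n}\le E(1-z)^{-g_n}\le2^M$. By Jensen's inequality, $E\max_jg_n^{(j)}\le z^{-1}\log(2^MJ)$. It remains to note that $\hat\mu\le\max_jg_n^{(j)}/(M+n)$. ∎

### 2.2 An Order That Ignores the Outcomes

The exponential cost is caused by sorting. To see this without assuming a grid, suppose that the visits of subject $i$ divide $(0,\infty)$ into a given finite partition, and that $A_i$ is the block containing the lifetime. Take the subjects in an order chosen without looking at the outcomes.

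**Proposition 2** *(a) If the lifetimes are iid from any distribution $F_0$, then, averaging over the data,*
$$E\big[(1+\operatorname{Var}_QW)\,(\bar L/\hat L)^2\big]\le1 .$$
*(b) Suppose each subject has one visit. Suppose also that, for some constant $K\geq0$ and all $\theta$ in a fixed set of positive $\nu$-measure, each cell cut out by the $n$ visit times has $\alpha_\theta$-measure at least $n^{-K}$. Then $\log(\hat L/\bar L)\le C\sqrt{n\log n}$ for $n\ge2$, whatever the outcomes.*

In case (b), the variance of the weights is therefore at most $\exp(C\sqrt{n\log n})$ with probability tending to $1$.

*Proof.* (a) Sum over the possible data sets, and use $L(F_0)\le\hat L$ and $L(F)\le\hat L$:
$$\sum L(F_0)\frac{\bar L^2}{\hat L^2}E_PW\le\sum\bar L\,E_P\prod_i\frac{v_i}{F(A_i)} .$$
The right side is the mean of $\prod_iv_i/F(A_i)$ when $(\theta,F)$ is drawn from the prior and the $X_i$ are iid from $F$. Each factor has conditional mean at most $1$, because $v_i$ sums to $1$ over the blocks of the $i$th partition.

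(b) Fix an integer $k\ge2$. Let $q$ put mass $1/(k+1)$ on the first cell, on the last cell, and on the cells containing the $1/k,\dots,(k-1)/k$ quantiles of a maximum likelihood estimate $\hat F$, counted with multiplicity. Each observed set $A$ contains at least $k\hat F(A)$ of these $k+1$ cells. Hence $L(q)\ge\hat Le^{-n/k}$.

Take $\theta$ in the given set, and a sequence of $n$ cells from the support of $q$, in which cell $j$ occurs $n_j$ times. Its prior probability is
$$\frac{\prod_j(\alpha_\theta(j))_{n_j}}{(M)_n}\ge c\,n^{-(K+1)(k+1)-M}\,\frac{\prod_jn_j!}{n!}\ge c\,n^{-(K+1)(k+1)-M}\prod_jq_j^{n_j}.$$
Summing over the sequences that agree with the data gives $\log(\hat L/\bar L)\le n/k+Ck\log n$. Take $k$ of order $\sqrt{n/\log n}$. ∎

## 3 Data on a Grid

Suppose now that the possible inspection times divide $(0,\infty)$ into a fixed number $m\ge2$ of cells. We identify intervals with subsets of $\{1,\dots,m\}$, and write $1_A$ for the indicator vector of $A$ and $\mathbf 1$ for the vector of ones. The data consist of $n_A$ copies of each set $A$ in a fixed family $\mathcal A$. Let
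$$\mathcal S=\Big\{a\in[0,\infty)^{\mathcal A}:\ \sum_Aa_A1_A=\mathbf 1\Big\}$$
be the set of *fractional partitions*. We assume the following throughout this section.

**(G1)** The vectors $1_A$, $A\in\mathcal A$, span $\mathbb R^m$.

**(G2)** $n_A/n\to\pi^0_A\,p^0(A)$, where $p^0$ is a probability vector, $\pi^0\in\mathcal S$, and both have positive entries.

These conditions hold almost surely in the usual sampling model. There the subjects are iid, the visits are independent of the lifetime, each grid time is attended with positive probability, and each cell has positive probability $p_j^0$. Then $\pi_A^0$ is the probability that $A$ is a block of a subject's partition.

Let $p$ be the maximum likelihood estimate of the cell probabilities (Turnbull 1976), and put $\pi_A=n_A/(np(A))$. We show below that $p\to p^0$ and that $\pi\in\mathcal S$ for large $n$. With $|A|$ denoting the number of cells in $A$, define
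$$G(A,B)=|A\cap B|-1+\frac{p^0(A\setminus B)\,p^0(B\setminus A)}{p^0(A)\,p^0(B)}, \tag{3.1}$$
$$\gamma(a)=\frac12\sum_{A,B}a_Aa_BG(A,B),\qquad \gamma^*=\min_{a\in\mathcal S}\gamma(a). \tag{3.2}$$
Let $G_n$ be (3.1) with $p$ in place of $p^0$. Since $G\ge0$ and $G(A,A)=|A|-1$, we have $\gamma^*=0$ exactly when every single cell belongs to $\mathcal A$.

Each $a\in\mathcal S$ defines a fixed order. Let $\kappa=\min_A\pi_A/2$. Let $\phi_A$ be the function that is linear on $[0,\kappa n]$ and on $[\kappa n,n]$, with
$$\phi_A(0)=0,\qquad\phi_A(\kappa n)=a_A\,p(A)\,\kappa n,\qquad\phi_A(n)=n_A .$$
Give the $k$th copy of $A$ the time stamp $\min\{u:\phi_A(u)=k\}$, and take the observations in order of their stamps. We call this the *$a$-order*.

**Theorem 2** *Assume (G1) and (G2).*

*(a) For every sequence of fixed orders and every $\epsilon>0$, $P(W\ge n^{\gamma^*-\epsilon})\to1$.*

*(b) For the $a$-order, where $a\in\mathcal S$ may depend on $n$, $\log W=\gamma(a)\log n+o_P(\log n)$ under $P$.*

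*Hence $n^{\gamma^*-\epsilon}$ replicates fail for every fixed order. On the other hand, $n^{\gamma^*+\epsilon}$ replicates suffice for the $a$-order when $a$ minimizes $\sum a_Aa_BG_n(A,B)$ over $\mathcal S$.*

Because part (a) holds for every sequence, it holds uniformly over orders. It therefore also covers orders that are drawn at random before the imputation starts.

The *greedy rule* selects at step $i$ a waiting observation whose set $A$ minimizes
$$N_{i-1}(A)/p(A), \tag{3.3}$$
with ties broken by a fixed list.

**Theorem 3** *Assume (G1) and (G2). For the greedy rule, $W=O_P(1)$ under $P$. Hence any sequence $J_n\to\infty$ suffices. By (2.3), any prescribed accuracy for functions bounded by $1$ is attained with a $J$ that does not depend on $n$.*

### 3.1 Two Reductions

Let $x_i$ be the cell that contains $X_i$. The rules in this section depend on the imputed values only through these labels. So $W$ is a function of $\theta$ and the labels, and we regard $P$ and $Q$ as laws of those variables. Let $\tilde P$ be the law under which $\theta\sim\nu$ and, independently of $\theta$ and of each other, observations with set $A$ have labels drawn from $p_A$. Put $\Lambda=\log(d\tilde P/dQ)$.

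**Lemma 2** *We have $p\to p^0$, and $\pi\in\mathcal S$ for large $n$. Events whose $\tilde P$-probability tends to $0$ have $P$-probability tending to $0$. Moreover $\log W-\Lambda=O_P(1)$ under $P$.*

*Proof.* The log likelihood $\ell(q)=\sum n_A\log q(A)$ has Hessian at most $-\sum n_A1_A1_A^{\top}\le-cnI$, by (G1). Its gradient at $p^0$, divided by $n$, tends to $\mathbf 1$ by (G2). Therefore $p\to p^0$. The Lagrange equations at $p$ then say that $\pi\in\mathcal S$. Also $\ell(q)-\ell(p)\le-cn|q-p|^2$ on the whole simplex, and $\ell(q)-\ell(p)\ge-Cn|q-p|^2$ near $p^0$.

Given $\theta$, the vector $q$ of cell probabilities of $F$ has a Dirichlet density $d_\theta(q)$. Near $p^0$ this is bounded uniformly in $\theta$, because $1/\Gamma$ is bounded on $(0,\infty)$. So the prior density $\bar d=\int d_\theta\,\nu(d\theta)$ is continuous and positive there. The two bounds on $\ell$ now give
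$$\lim_{K\to\infty}\limsup_nP(|q-p|>K/\sqrt n)=0. \tag{3.4}$$

Under $P$, given $q$, the parameter $\theta$ has $\nu$-density $d_\theta(q)/\bar d(q)$, and the labels are independent of it and of each other, with laws $q_A$. If $|q-p|\le K/\sqrt n$, the density of this conditional law with respect to $\tilde P$ has second moment at most $C(1+CK^2/n)^n$. So for any event $\mathcal E$,
$$P(\mathcal E)\le P(|q-p|>K/\sqrt n)+C_K\tilde P(\mathcal E)^{1/2},$$
which proves the second assertion. For the third, $We^{-\Lambda}=dP/d\tilde P$. This ratio exceeds $K$ with $\tilde P$-probability at most $1/K$, and is below $1/K$ with $P$-probability at most $1/K$. ∎

It is thus enough to prove Theorems 2 and 3 for $\Lambda$ under $\tilde P$. By dominated convergence we may also fix $\theta$. In the rest of Section 3, probabilities, expectations and $O_P$ refer to $\tilde P$ given $\theta$, and $\alpha$ is the vector of cell masses of $\alpha_\theta$. Constants may depend on $\theta$, but not on $n$ or on the order.

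For vectors indexed by the cells, write
$$\langle f,g\rangle=\sum_jp_jf_jg_j,\qquad\|f\|^2=\langle f,f\rangle,\qquad|f|=\max_j|f_j|,\qquad[f]_A=\frac{\langle f,1_A\rangle}{p(A)} .$$
The two norms are equivalent, uniformly in large $n$. Division by $p$ is componentwise. The map $R_Af=(f-[f]_A)1_A$ is an orthogonal projection: it is multiplication by $1_A$ minus the projection onto $1_A$. Expanding the product gives
$$\operatorname{tr}(R_AR_B)=G_n(A,B). \tag{3.5}$$
In particular, the program (3.2) is convex.

Put
$$\tau_i=\frac1{p(A_i)},\qquad r_i=\frac{R_{A_i}(U_{i-1}/p)}{[U_{i-1}/p]_{A_i}},\qquad\chi_i=\frac{\tau_i\|r_i\|^2}{2}.$$
Then $(U_{i-1})_{A_i}(j)=p_{A_i}(j)(1+r_i(j))$, so that $|r_i|\le C$ and
$$\Lambda=-\sum_i\log\{1+r_i(x_i)\}. \tag{3.6}$$
Given the past, $r_i(x_i)$ has mean $0$ and variance $2\chi_i$.

**Lemma 3** *Let $0<\eta\le1/4$ and $K>0$. For any rule based on the labels, each of the following events has probability at most $e^{-\eta K}$:*

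*(a) $\ \Lambda<(1-\eta)\sum_i\chi_i(1+|r_i|)^{-2}-K$;*

*(b) $\ \max_{i>k}|r_i|\le\eta$ and $\Lambda>C_k+(1+\eta)(1-\eta)^{-3}\sum_{i>k}\chi_i+K$.*

*Here $k$ is any positive integer and $C_k=k\log\{(M+k)/\min_j\alpha_j\}$.*

*Proof.* For real $r>-1$, Taylor's theorem gives
$$(1+r)^\eta\le1+\eta r-\frac{\eta(1-\eta)r^2}{2(1+|r|)^2}.$$
Conditioning step by step shows that $\exp\{-\eta\Lambda+\eta(1-\eta)\sum\chi_i(1+|r_i|)^{-2}\}$ has mean at most $1$. Markov's inequality gives (a).

For (b), argue in the same way with
$$(1+r)^{-\eta}\le1-\eta r+\frac{\eta(1+\eta)r^2}{2(1-\eta)^3},\qquad|r|\le\eta,$$
using only the steps $i>k$ at which $|r_i|\le\eta$. This condition is determined by the past. The first $k$ terms of (3.6) add up to at most $C_k$. ∎

### 3.2 The Best Fixed Order

Write
$$U_i/p=\alpha/p+h_i+S_i,\qquad h_i=\sum_{l\le i}\tau_l1_{A_l}. \tag{3.7}$$
It helps to think of step $l$ as laying a slab of thickness $\tau_l$ over the cells of $A_l$, so that $h_i(j)$ is the height reached over cell $j$. Since $\pi\in\mathcal S$, the final surface is level:
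$$h_n=n\mathbf 1. \tag{3.8}$$
For a fixed order, $h_i$ is deterministic. The vector $S_i$ is a sum of independent centered terms, the $l$th of which has covariance operator $\tau_lR_{A_l}$.

Define the level, bias and noise at step $i$ by
$$y_i=[\alpha/p+h_{i-1}]_{A_i},\qquad\beta_i=\frac{R_{A_i}(\alpha/p+h_{i-1})}{y_i},\qquad\zeta_i=\frac{R_{A_i}S_{i-1}}{y_i},$$
and let $\varepsilon_i=\max_{j\in A_i}|S_{i-1}(j)|/y_i$. Then $|\beta_i|\le C$, $|\zeta_i|\le2\varepsilon_i$, and
$$r_i=(\beta_i+\zeta_i)/(1+e_i)\quad\text{for a scalar } e_i \text{ with }|e_i|\le\varepsilon_i. \tag{3.9}$$

If step $i$ selects the $k_i$th copy of its set, then $y_i\ge ck_i$. For $j\in A_i$, the variable $p_jS_{i-1}(j)$ is a centered sum of independent Bernoulli variables whose means add up to at most $Cy_i$. Its fourth moment is therefore at most $Cy_i^2$, and
$$E\varepsilon_i^4\le C/y_i^2,\qquad\sum_iy_i^{-2}\le C. \tag{3.10}$$

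For a deterministic set $I$ of steps, put
$$T_I=\frac12\sum_{i\in I}\tau_i\|\beta_i+\zeta_i\|^2,\qquad V_I=\frac12\sum_{i\in I}\sum_{l<i}\frac{\tau_l\tau_iG_n(A_l,A_i)}{y_i^2}.$$
We omit the subscript when $I$ contains all the steps. Let $\Delta=\sum_{i=1}^n\|\beta_i\|^2$.

**Lemma 4** *For every fixed order and every $I$,*
$$ET_I=\tfrac12\sum_{i\in I}\tau_i\|\beta_i\|^2+V_I,\qquad\operatorname{Var}T_I\le C(\Delta+\log n). \tag{3.11}$$
*Furthermore, for $0<\eta\le1/4$ and $I(\eta)=\{i:|\beta_i|\le\eta\}$,*
$$\Lambda\ge cT-O_P(1),\qquad\Lambda\ge(1-C\eta)T_{I(\eta)}-O_P(1), \tag{3.12}$$
*where $C$ does not depend on $\eta$.*

*Proof.* The formula for the mean follows from (3.5). Since $\mathcal A$ is finite, it is enough to bound the variance of the sum over the copies of one set $A$. We may also treat the terms quadratic and linear in $\zeta_i$ separately.

Let $l\le i$ be two steps that select $A$, and put $\xi=R_AS_{l-1}$. The vector $R_AS_{i-1}-\xi$ is centered and independent of $\xi$, and $E\|\xi\|^4\le Cy_l^2$ by (3.10). Hence
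$$\operatorname{Cov}(\|\zeta_l\|^2,\|\zeta_i\|^2)=\frac{\operatorname{Var}\|\xi\|^2}{y_l^2y_i^2}\le\frac C{k_i^2},$$
$$\big|\operatorname{Cov}(\langle\beta_l,\zeta_l\rangle,\langle\beta_i,\zeta_i\rangle)\big|\le\frac{\|\beta_l\|\,\|\beta_i\|\,E\|\xi\|^2}{y_ly_i}\le\frac{C\|\beta_l\|\,\|\beta_i\|}{k_i}.$$
The first bounds sum to at most $C\log n$. The second sum to at most $C\Delta$, because $\sum_{k\le k'}b_kb_{k'}/k'\le2\sum_kb_k^2$ by the Cauchy–Schwarz and Hardy inequalities. This proves (3.11).

A step with $\varepsilon_i>\eta$ contributes at most $C\eta^{-4}\varepsilon_i^4$ to $T$. By (3.10), all such steps together contribute $O_P(1)$. At every other step, (3.9) shows that $\chi_i(1+|r_i|)^{-2}$ is at least $c$ times the corresponding term of $T$. If also $i\in I(\eta)$, then $|r_i|\le4\eta$, and $c$ can be replaced by $1-C\eta$. Lemma 3(a) now gives (3.12). ∎

*Proof of Theorem 2(a).* By passing to subsequences, we may assume that either $\Delta/\log n\to\infty$ or $\Delta=O(\log n)$. In the first case, (3.11) gives $T\ge\Delta/2-o_P(\Delta)$, and so $\Lambda/\log n\to\infty$ in probability by (3.12).

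Suppose that $\Delta=O(\log n)$. We shall see that the slabs below any given level nearly form a fractional partition, regardless of when they were laid. Fix a small $\eta$ and let $I=I(\eta)$. At most $C\Delta/\eta^2=O(\log n)$ steps lie outside $I$. For $i\in I$ and $j\in A_i$ we have $\alpha_j/p_j+h_{i-1}(j)=y_i(1+\beta_i(j))$, so
$$(1-\eta)y_i-C_0\le h_{i-1}(j)\le(1+\eta)y_i \tag{3.13}$$
for a constant $C_0$. For $u>0$ let
$$a_A(u)=\sum\{\tau_i:\ i\in I,\ A_i=A,\ y_i\le u\}.$$

Fix a cell $j$ and a level $u\le n$, and consider the steps whose sets contain $j$. Those counted in $a(u)$ start at height at most $(1+\eta)u$ over $j$, so their total thickness is at most $(1+\eta)u+C$. Conversely, by (3.8), those that start at height at most $(1-\eta)u-C_0$ have total thickness at least $(1-\eta)u-C_0$. By (3.13), each of the latter that belongs to $I$ is counted in $a(u)$. It follows that, for large $n$,
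$$\Big|\sum_A\frac{a_A(u)}u1_A-\mathbf 1\Big|\le2\eta\qquad\text{whenever }(\log n)^2\le u\le n.$$

Let $\gamma_\eta$ be the minimum of $\gamma(a)$ over all $a\ge0$ with $|\sum a_A1_A-\mathbf 1|\le2\eta$. By compactness, $\gamma_\eta\to\gamma^*$ as $\eta\to0$. Since $G_n\ge0$ and $G_n\to G$,
$$\begin{aligned}(\gamma_\eta-o(1))\log n&\le\frac12\int_0^\infty\sum_{A,B}a_A(u)a_B(u)G_n(A,B)\frac{du}{u^3}\\&=\frac14\sum_{l,i\in I}\frac{\tau_l\tau_iG_n(A_l,A_i)}{\max(y_l,y_i)^2}\ \le\ V_I+C .\end{aligned}$$
The last step uses (3.10) for the diagonal terms. By Lemma 4,
$$\Lambda\ge(1-C\eta)\gamma_\eta\log n-o_P(\log n).$$
Letting $\eta\to0$ completes the proof. ∎

*Proof of Theorem 2(b).* All the bounds below are uniform in $a\in\mathcal S$. The identity $\sum_A\phi_A(u)1_A/p(A)=u\mathbf 1$ holds at $u=0$, $\kappa n$ and $n$, and hence on all of $[0,n]$. Its inner product with $\mathbf 1$ gives $\sum_A\phi_A(u)=u$. If step $i$ has stamp $u$, the number of copies of $A$ among the first $i$ steps is within $1$ of $\phi_A(u)$. Therefore $i=u+O(1)$ and $h_i=i\mathbf 1+O(1)$. It follows that
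$$y_i=i+O(1),\qquad y_i\ge ci,\qquad|\beta_i|\le C/i,\qquad\Delta=O(1).$$

For $i\le\kappa n$ we have
$$\sum_{l<i}\tau_lG_n(A_l,A_i)=i\sum_Ba_BG_n(B,A_i)+O(1).$$
Partial summation gives $\sum\{\tau_i/i:\ i\le\kappa n,\ A_i=A\}=a_A\log n+O(1)$. The steps after $\kappa n$ add $O(1)$ to $V$, because $\kappa$ is bounded away from $0$. Thus $V=(\gamma(a)+o(1))\log n$, and (3.11) gives
$$T=\gamma(a)\log n+o_P(\log n).$$

Only a bounded number of steps lie outside $I(\eta)$, so (3.12) gives $\Lambda\ge(1-C\eta)T-O_P(1)$. In the other direction, (3.10) shows that $\max_{i>k}\varepsilon_i\le\eta/6$ with probability at least $1-C/(\eta^4k)$. On this event, when $k$ is large, $\max_{i>k}|r_i|\le\eta$ by (3.9). Lemma 3(b) and (3.9) then give $\Lambda\le(1+C\eta)T+O_P(1)$. Let $\eta\to0$. ∎

### 3.3 Letting the Imputed Values Choose the Order

Under an $a$-order with $\gamma(a)>0$, the counts are off by about $\sqrt i$ after $i$ steps. Step $i$ then costs about $1/i$, and these costs add up to a multiple of $\log n$. The greedy rule keeps the error bounded for as long as every set is available, so the early costs are of order $1/i^2$. The steering idea is that of Blackwell (1956), and the first bound below is a drift argument of the kind in Hajek (1982). A separate argument is needed once some of the sets have run out.

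*Proof of Theorem 3.* Let $Z_i=N_i/p-i\mathbf 1$. Then $\langle Z_i,\mathbf 1\rangle=0$, the increments of $Z_i$ are bounded, and
$$E\big(\langle Z_{i-1},Z_i-Z_{i-1}\rangle\mid\text{past}\big)=[Z_{i-1}]_{A_i}. \tag{3.14}$$
The rule (3.3) minimizes the right side over the waiting sets.

*The early steps.* Let $n_*=\min_An_A$, so that $n_*\ge cn$. At each step $i\le n_*$, every member of $\mathcal A$ is available. If $\langle z,\mathbf 1\rangle=0$, then $\sum_A(n_A/n)[z]_A=0$ because $\pi\in\mathcal S$, while $\max_A|[z]_A|\ge c\|z\|$ by (G1). As all the ratios $n_A/n$ are bounded away from $0$, this forces
$$\min_A[z]_A\le-c\|z\|.$$
Combine this with (3.14) and the inequality $\|z+d\|\le\|z\|+\langle z,d\rangle/\|z\|+\|d\|^2/(2\|z\|)$. We find that the bounded increments of $\|Z_i\|$ have conditional mean at most $-c$ whenever $\|Z_{i-1}\|\ge C$. For a small enough $\lambda>0$ it follows that
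$$E(e^{\lambda\|Z_i\|}\mid\text{past})\le(1-c)e^{\lambda\|Z_{i-1}\|}+C .$$
Since $Z_0=0$,
$$\max_{i\le n_*}E\|Z_i\|^2\le C. \tag{3.15}$$

*A bound for all steps.* Define $h_i$ and $S_i$ by (3.7). Now $h_i$ is random and $S_i$ is a martingale with bounded increments, but (3.8) still holds. Summing over the observations that are waiting after step $i$ gives
$$\sum_{l>i}[Z_i]_{A_l}=\langle Z_i,n\mathbf 1-h_i\rangle=-\langle Z_i,Z_i-S_i\rangle .$$
Hence $[Z_i]_{A_{i+1}}\le0$ whenever $\|Z_i\|\ge\|S_i\|$, whichever sets have run out.

Fix $K$, and let $\sigma$ be the first $i$ with $\|S_i\|>K\sqrt n$. By the maximal inequality, $\sigma\le n$ with probability at most $C/K^2$. Let $\psi(z)=(\|z\|-K\sqrt n)_+^2$. This is the squared distance to a ball, so
$$\psi(z+d)\le\psi(z)+2\big(1-K\sqrt n/\|z\|\big)_+\langle z,d\rangle+\|d\|^2 .$$
Take $z=Z_i$ and $d=Z_{i+1}-Z_i$ with $i<\sigma$. The middle term vanishes unless $\|Z_i\|>K\sqrt n\ge\|S_i\|$, and in that case its conditional mean is nonpositive. Therefore $\psi(Z_{i\wedge\sigma})+C(n-i\wedge\sigma)$, $0\le i\le n$, is a nonnegative supermartingale that starts at $Cn$. It reaches $K^2n$ with probability at most $C/K^2$. Thus
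$$\max_{i\le n}\|Z_i\|=O_P(\sqrt n). \tag{3.16}$$

*Conclusion.* Let $\omega_i=(1+\|Z_{i-1}\|)/i$. By (3.15) and (3.16),
$$\sum_{k<i\le n_*}E\omega_i^2\le C/k,\qquad\max_{i>n_*}\omega_i=O_P(n^{-1/2}).$$
So $\sum_i\omega_i^2=O_P(1)$. Also, $\max_{i>k}\omega_i$ is as small as we like, with probability as close to $1$ as we like, once $k$ and $n$ are large. Since
$$r_i=\frac{R_{A_i}(Z_{i-1}+\alpha/p)}{i-1+[Z_{i-1}+\alpha/p]_{A_i}},$$
we have $|r_i|\le C\omega_i$ whenever $\omega_i\le c$. Lemma 3(b) with $\eta=1/4$ shows that $\Lambda$ is bounded above in probability. Lemma 2 transfers this to $\log W$ under $P$. ∎

## 4 Illustration on Current Status Data

Suppose each subject is seen once, at one of the times $t_1<\dots<t_k$, where $k\ge2$. Then $m=k+1$, and $\mathcal A$ consists of the sets $(0,t_s]$ and $(t_s,\infty)$. Condition (G1) holds, and we assume (G2).

By (3.4), Theorem 1 applies with $s_0=s_1=t_1$ and $s_2=s_3=t_k$. By Proposition 1, a sorted rule with $e^{o(n)}$ replicates gives an estimate of the mass of $(t_1,t_k]$ that tends to $0$. The posterior mean of this mass has a positive limit.

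The program (3.2) can be solved in closed form. Comparing the constraints for adjacent cells shows that a fractional partition gives the same weight $a_s$ to $(0,t_s]$ and $(t_s,\infty)$, with $\sum_sa_s=1$. Let $f_s$ be the indicator of $(0,t_s]$, standardized under $p^0$. Computed at $p^0$, the projections for $(0,t_s]$ and $(t_s,\infty)$ add up to the projection onto the orthogonal complement of $\mathbf 1$ and $f_s$. If $\lambda_s$ is the logit of $p^0((0,t_s])$, the squared correlation of $f_s$ and $f_{s'}$ is $e^{-|\lambda_s-\lambda_{s'}|}$. So by (3.5),
$$2\gamma(a)=k-2+\sum_{s,s'}a_sa_{s'}e^{-|\lambda_s-\lambda_{s'}|}.$$

Minimizing the last sum is the calculation of the magnitude of a finite subset of the line (Leinster and Willerton 2013). Put $b_0=b_k=1$, and $b_s=\tanh\{(\lambda_{s+1}-\lambda_s)/2\}$ for $0<s<k$. For each $s$, the sum
$$\sum_{s'}e^{-|\lambda_s-\lambda_{s'}|}\,\frac{b_{s'-1}+b_{s'}}2$$
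telescopes to $1$. By convexity, the minimizer is $a_s\propto b_{s-1}+b_s$, and
$$\gamma^*=\frac12\left(k-2+\frac1{1+\sum_{s=1}^{k-1}b_s}\right). \tag{4.1}$$
The exponent depends neither on the prior nor on how often each inspection time is used.

For example, take two inspection times and three equally likely cells. Sorting needs exponentially many replicates. The $a$-order that begins with subjects from a single inspection time needs $n^{1/2+o(1)}$. The best fixed order mixes the two times equally and needs $n^{5/16+o(1)}$. The greedy rule needs a bounded number.

## 5 Performance of the Orderings

Table 1 collects the main results.

| Ordering | Replicates needed | Conditions |
|---|---|---|
| Any sorted rule | at least $e^{cn}$ | (i)–(iii) of Theorem 1 |
| The $a$-order | $n^{\gamma(a)+o(1)}$ | fixed grid, (G1), (G2) |
| Best fixed order | $n^{\gamma^*+o(1)}$ | fixed grid, (G1), (G2) |
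| Greedy rule (3.3) | bounded in $n$ | fixed grid, (G1), (G2) |

*Table 1: The cost of SIS under different orderings.*

Sorting is ideal for nested sets, but it should not be carried over to large samples in which left- and right-censored sets overlap. The small intervals are not a representative sample of the lifetimes, and the later imputations inherit their bias.

For large samples on a grid we recommend the greedy rule. It requires one computation of Turnbull's estimate and a search through $\mathcal A$ at each step. If the order must be set in advance, a simple choice is $a=\pi$. This gives the $k$th copy of $A$ the stamp $kn/n_A$, needs no preliminary estimate, and has exponent $\gamma(\pi^0)$.

The results have several limitations. Theorems 2 and 3 hold the grid and $M$ fixed, and their constants depend on both. They do not predict performance when $n$ is comparable to the number of cells, as in the breast cancer data analyzed by Doss and Huffer. Theorem 3 bounds the weights in posterior probability, which is what accuracy requires, but it does not assert that their variance is bounded. We have not considered resampling, or the scheme in which $\theta$ is generated last. For continuously distributed inspection times, Section 2 separates sorted from outcome-blind orders in the current status model, but we have not determined the best order.
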